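# SMALLEST UNIVERSAL LISTS OF TRANSPORTATION BASES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $C=\{c_{ij}\}$ be a real $m\times n$ cost matrix. For each basis $B$ there is one matrix $c^B_{ij}=c_{ij}+u_i+v_j$ which vanishes on $B$. Following Grabowski and Szwarc [4], we call $B$ *optimal* for $C$ if all $c^B_{ij}\ge 0$.

Their method starts from an optimal basis obtained by taking a whole row and one suitable cell of every other row ([4], section 6). Once the row is fixed, this basis belongs to a list of $n^{m-1}$ bases which does not depend on $C$. We ask whether a shorter list would do.

Call a set of bases a *universal list* if it contains an optimal basis of every $m\times n$ matrix. Let $U(m,n)$ be the least size of such a list. By transposition we may assume $m\le n$. We prove the following.

a) *There is an absolute constant $n_0$ such that for $n\ge n_0$ and $2\le m<n$*
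$$U(m,n)=n^{m-1},$$
*and the $m$ lists just described are the only universal lists of this size* (theorem 8).

b) *For square matrices,*
$$\Bigl(1-O\bigl(\sqrt{\log n/n}\bigr)\Bigr)n^{n-1}\le U(n,n)\le n^{n-1}$$
(theorem 9).

We do not compute $n_0$, and we do not determine $U(n,n)$ exactly for general $n$.

The closest earlier result is the bound of Klee and Witzgall [5]: a nondegenerate transportation problem with $m\le n$ has at least $n^{m-1}$ feasible bases. These form a universal list of a special kind, since a generic cost matrix has exactly one optimal basis among them. In an arbitrary list the regions of optimality may overlap, and no supplies and demands need lie behind it. We have not found an earlier treatment of arbitrary lists.

The proof constructs a random cost matrix for which no basis is optimal with probability much above $n^{1-m}$ (sections 3–5). It is built from the perturbation matrix $E$ of [4], with its sign reversed. Sections 6 and 7 show that whatever a list gains from the remaining error, it loses through overlaps. Section 8 treats square matrices, and section 9 returns to feasible bases.

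**2. Notation and definitions.** Rows and columns are called *lines*. We regard them as the vertices of a complete bipartite graph whose edges are the cells, so that a basis is a spanning tree. A *leaf* of $B$ is a line containing just one cell of $B$. For $(i,j)\notin B$, the number $c^B_{ij}$ is the alternating sum of the costs around the cycle of $B+(i,j)$, with $c_{ij}$ taken positively.

Let $n\ge2$. A *star with centre $i$* is a basis containing the whole of row $i$. A basis is a star if and only if exactly one of its rows is not a leaf. We identify a star with the function $\chi$ which gives, for each row $a\ne i$, the column of its cell. There are
$$N=n^{m-1}$$
stars with centre $i$, and their set is denoted by $S_i$. The *type* of $\chi$ is the multiset of the numbers $|\chi^{-1}(j)|$. For a star $B$ we have
$$c^B_{aj}=(c_{aj}-c_{ij})-(c_{a\chi(a)}-c_{i\chi(a)}).\tag{1}$$
So $\chi$ is optimal exactly when each $\chi(a)$ minimizes $c_{aj}-c_{ij}$ over $j$. In particular $S_i$ is universal.

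THEOREM 1. *If $F$ is universal for $m\times n$ matrices, then the $n|F|$ bases $B+(m+1,j)$, with $B\in F$ and $1\le j\le n$, form a universal list for $(m+1)\times n$ matrices.*

Proof. Take $B\in F$ optimal for the first $m$ rows, with constants $u_i,v_j$. Choose $j$ minimizing $c_{m+1,j}+v_j$. ∎

We shall use two standard facts.

(A) If $h$ is a function of $k$ independent variables and changes by at most $\gamma$ when one of them is changed, then $P(h\ge \mathbb Eh+\delta)\le\exp(-2\delta^2/(k\gamma^2))$ (McDiarmid [6]).

(B) For fixed $0<\pi<1$, the total variation distance between $\mathrm{Bin}(d,\pi)$ and $1+\mathrm{Bin}(d,\pi)$ is $O(d^{-1/2})$.

Implied constants are absolute, except in (B) and in the proof of theorem 7.

**3. Ordered matrices and their properties.** Give the cells distinct *times* $t_{ij}$. The corresponding *ordered matrix* has entries $-2^l$, with distinct positive integers $l$ which are larger for earlier cells. As in theorem 9 of [4], the earliest cell of a cycle decides the sign of its alternating sum. Thus the optimal bases depend only on the order of the times.

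By (1), an ordered matrix has exactly one optimal star with centre $i$. We denote it by $V_i$. If some cell $(a,j)$ precedes $(i,j)$, then $V_i(a)$ is the column of the earliest such cell. Otherwise $V_i(a)$ is the column of the last cell of row $i$.

The next statement is the usual recursive description of a pulling triangulation (see [3]).

THEOREM 2. *Let $m,n\ge2$ and let $(i,j)$ be the earliest cell of an ordered matrix. A basis $B$ is optimal if and only if it contains $(i,j)$, one of the two lines of this cell is a leaf, and deleting this leaf gives an optimal basis of the remaining matrix.*

Proof. If $(i,j)\notin B$, then $c^B_{ij}<0$. If $B$ contains $(i,j)$ and two further cells $(i,j')$, $(i',j)$, then $c^B_{i'j'}<0$.

Suppose that $(i,j)\in B$ and one of its lines is a leaf. In the cycle of any other cell of that line, $c_{ij}$ is taken negatively, so the sum is positive. The cycles of all remaining cells avoid that line. ∎

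PROCEDURE 1 (*peeling* of $B$). While at least two rows and two columns remain, take the earliest remaining cell. If it is the cell of a leaf of the current basis, delete that leaf. Otherwise stop with failure.

By theorem 2 the peeling succeeds exactly when $B$ is optimal.

**4. The probability that a basis is optimal.** We consider matrices with $\kappa$ *late* rows, where $\kappa$ is $0$ or $1$. The other rows are *ordinary*, and their times are independent exponential variables of mean 1. The cells of a late row come after all other cells, in random order.

When $p$ ordinary rows and $q$ columns remain in procedure 1, the next cell is uniform among their $pq$ cells. So the probability of an admissible sequence of deletions is the product of the numbers $1/(pq)$ along it. The following theorem will bound sums of such products.

THEOREM 3. *Fix an integer $s\ge0$ and a number $\lambda\ge1$. Let $x(p,q)>0$ be defined for $1\le p\le q-s$, with $x(1,q)$ bounded. Suppose that for $p\ge2$*
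$$x(p,q)\le\lambda x(p-1,q)\qquad\text{if } q=p+s,$$
$$p\,x(p,q)\le(p-1)x(p-1,q)+\Bigl(\frac q{q-1}\Bigr)^{p+s}x(p,q-1)\qquad\text{if } q>p+s.$$
*Then $x$ is bounded.*

Proof. Put $A=4(s+3)+16\lambda$ and $c=4A$. We show by induction that $x(p,q)\le Ke^{cp/q}$ for $q>p+s$, and that the same holds with an extra factor $\lambda$ for $q=p+s$. Choose $K$ to cover $p=1$ and the finitely many pairs with $q\le c$. The case $q=p+s$ is then immediate.

Let $p\ge2$, $q>p+s$ and $q>c$. Divide the second inequality by $Ke^{cp/q}$. The first term on the right is at most
$$(p-1)e^{-c/q}\le(p-1)\Bigl(1-\frac c{2q}\Bigr)\le p-1-\frac{Ap}q .$$
Put $z=(p+s)/(q-1)+p/q$. Then $z\le2$ and $z\le(s+3)p/q$. If $q>p+s+1$, the second term is at most $e^z\le1+4z\le1+Ap/q$. If $q=p+s+1$, then $p\ge q/2$, and it is at most $\lambda e^2\le Ap/q$. In both cases the sum is at most $p$. ∎

Let $m<n$. Mark two ordinary rows, and let some rule name at most four *critical* columns at each stage of the peeling. A successful peeling is *delayed* if both marked rows survive until a critical column is deleted or the remaining matrix becomes square.

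THEOREM 4. *There is a constant $K$ such that, with or without a late row:*

a) *if $m\le n$, each basis is optimal with probability at most $K/N$;*

b) *if $m<n$, each basis has a successful delayed peeling with probability at most $K/(nN)$.*

Proof. Let $W_\kappa(p,q)$ be the largest probability that a basis is optimal when there are $p$ ordinary rows and $q$ columns. Define $D(1,q)=D(p,1)=1$ and, for $p,q\ge2$,
$$D(p,q)=\frac{(p-1)D(p-1,q)+(q-1)D(p,q-1)}{pq}.\tag{2}$$
For $p,q\ge2$, a $p\times q$ basis has at most $p-1$ leaf rows and $q-1$ leaf columns. Hence $W_0\le D$. Since $D$ is symmetric, theorem 3 applies to $x=q^{p-1}D$ with $s=0$ and $\lambda=2$. Thus $D(p,q)=O(q^{1-p})$ for $p\le q$, which proves a) for $\kappa=0$.

Let $\kappa=1$. A star centred at the late row has probability $q^{-p}$. Every other basis has at most $p-1$ ordinary leaf rows and $q-1$ leaf columns. So for $p\ge1$ and $q\ge2$, the number $W_1(p,q)$ is at most the larger of $q^{-p}$ and the right side of (2) written for $W_1$.

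By induction $W_1(1,q)\le1/q$. Also $W_1\le D$, because $D\ge W_0\ge q^{1-p}$. Put $x=\max(1,q^pW_1)$. The second inequality of theorem 3 holds with $s=1$. For $q=p+1$ we have
$$x(p,q)\le x(p-1,q)+q^pD(p,p)/p=x(p-1,q)+O(1),$$
which gives the first one, as $x\ge1$. This proves a), say with constant $K_0$.

Let $X(p,q)$ be the largest probability in b). Put $X(1,q)=0$ and $X(p,p+\kappa)=W_\kappa(p,p+\kappa)$. Considering the first deletion, we get for $p\geq2$ and $q>p+\kappa$
$$pq\,X(p,q)\le(p-2)X(p-1,q)+(q-1)X(p,q-1)+4W_\kappa(p,q-1).$$
Multiply by $q^{p+\kappa-1}$ and put $x=\max(4eK_0,\,q^{p+\kappa}X)$. By a), the last term becomes at most $4eK_0\le x(p-1,q)$. This gives the second inequality of theorem 3 with $s=\kappa+1$. For $q=p+s$ the middle term becomes at most $eK_0(q-1)\le2eK_0p$, which gives the first inequality with $\lambda=2$. So $x$ is bounded. ∎

COROLLARY 1. *Let $m<n$, and let $i,a$ be distinct ordinary rows. Each of the following is $O(1/(nN))$:*

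a) *the probability that a given basis in which neither $i$ nor $a$ is a leaf is optimal;*

b) *$|P(V_i=\chi)-P(V_i=\chi')|$, where $\chi,\chi'\in S_i$ differ only in row $a$;*

c) *the probability that $V_i=\chi$ and the first cell of row $a$ is not in column $\chi(a)$.*

Proof. In each case mark $i$ and $a$.

a) Call a column critical if the current basis joins it to a marked row having exactly two cells. A marked row can become a leaf only through the deletion of a critical column. If both marked rows survive to the end, one column remains, so the matrix was square at some stage. Hence every successful peeling is delayed.

b) Call $\chi(a)$ and $\chi'(a)$ critical. The centre of a star is never deleted. So in a successful peeling of $\chi$ which is not delayed, row $a$ is deleted before either critical column. The same sequence of lines is then admissible for $\chi'$ and has the same probability. The converse holds too.

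c) Put $j=\chi(a)$. Let $G$ be the event that $V_i$ agrees with $\chi$ outside row $a$. It does not depend on the times in row $a$. Let $H$ be the event that $(i,j)$ precedes all cells of row $a$.

On $G\cap H$ the peeling of $V_i$ is delayed, with $j$ critical. There are $n$ possible values of $V_i$, so $P(G\cap H)=O(1/N)$.

The column of the first cell of row $a$ is uniform and independent of $(G,H)$. If it equals $j$ and $G\setminus H$ occurs, then $V_i=\chi$. This has probability
$$\frac{P(G)}n-O\Bigl(\frac1{nN}\Bigr)=P(V_i=\chi)+O\Bigl(\frac1{nN}\Bigr),$$
where we used b). ∎

**5. Making the stars almost equally probable.** In sections 5 and 6 we take $m=n-1$ with $n$ large. One row is late, and it is chosen uniformly at random. From now on $P$ includes this choice.

The late row allows us to change one optimal star without changing the others.

THEOREM 5. *Let $\chi,\chi'\in S_i$ differ exactly in row $r$, and put $j=\chi(r)$, $j'=\chi'(r)$. Let $\Omega(\chi,\chi')$ be the event that $r$ is late, $V_i=\chi$, and exchanging $t_{ij}$ with $t_{ij'}$ turns $V_i$ into $\chi'$ while preserving every $V_b$ with $b\ne i$. For large $n$,*
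$$P(\Omega(\chi,\chi'))\ge\frac1{3mN}.$$

Proof. Condition on the following: $r$ is late, the first cell of every ordinary row $a\ne i$ is in column $\chi(a)$, and the last cell of row $i$ is in column $j$. This has probability $1/(mN)$.

The rows remain independent. The first time $\tau_a$ of row $a$ is exponential with mean $1/n$, and its other times exceed $\tau_a$ by independent exponentials of mean 1. Row $i$ is obtained from an unconditioned row by exchanging its largest time with $t_{ij}$.

Put $\theta=n^{-1/2}$. Consider three conditions, in which $a$ runs over the ordinary rows other than $i$:

1° $\tau_a<t_{i\chi(a)}$ for all $a$;

2° $\tau_a<\theta$ for all $a$, and $t_{ij},t_{ij'}>\theta$;

3° for each $a$ there is a column $l$ with $t_{il}<\theta<t_{al}$.

Together they survive any permutation of those times of row $i$ which exceed $\theta$. We may therefore bound their probability from below with row $i$ unconditioned.

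Condition 1° has probability at least $\mathbb E\exp(-\sum_a\tau_a)\ge1/e$, by Jensen's inequality. Condition 2° fails with probability at most $ne^{-n\theta}+2\theta$. Condition 3° fails with probability at most $n(1-\theta/4)^{n-1}$. So all three hold with probability at least $1/3$.

Assume that they hold. Then $V_i(a)=\chi(a)$ before and after the exchange, while $V_i(r)$ moves from $j$ to $j'$. For $b\ne i$, only the value $V_b(i)$ depends on row $i$. By 3° it is decided by a cell earlier than $\theta$, also when $b=r$, so it does not change. ∎

THEOREM 6. *There is a probability distribution $Q$ whose density with respect to $P$ lies between two positive absolute constants, and which has the following properties:*

a) *a basis which is not a star is optimal with probability $O(1/(nN))$;*

b) *$Q(V_i=\chi)=(1+u(\chi))/N$, where $u$ depends only on the type of $\chi$, has average zero on $S_i$, and is $O(1/n)$.*

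Proof. First, a) holds for $P$. Choose two rows which are not leaves. One of them is late with probability $2/m$, and then theorem 4a applies. Otherwise corollary 1a applies.

Put $g(\chi)=N\,P(V_i=\chi)$. By symmetry $g$ depends only on the type. Theorem 4a gives $g\le K$, and theorem 5, summed over $r$, gives $g\ge1/4$. Changing $\chi$ in one row $a$ changes $g$ by $O(1/n)$. This follows from corollary 1b, the event that $i$ or $a$ is late being handled as above.

Let $r$ be the late row and put $w=1/g(V_r)$. The star $V_r$ consists of row $r$ and the first cells of all other rows. For $r\ne i$, let $Z$ be the number of rows $a\ne i,r$ with $V_r(a)\ne V_i(a)$. For $r=i$ put $Z=0$.

After interchanging the names of $i$ and $r$ in $V_r$, the two stars differ in at most $Z+1$ rows. Hence
$$|w-1/g(V_i)|=O((Z+1)/n).$$
Corollary 1c gives $\mathbb E(Z\,\mathbf 1_{V_i=\chi})=O(1/N)$. Therefore
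$$N\,\mathbb E(w\,\mathbf 1_{V_i=\chi})=1+O(1/n)$$
for every $\chi$. Summing over $S_i$ gives $\mathbb Ew=1+O(1/n)$.

Let $Q$ have density $w/\mathbb Ew$. It is invariant under permutations of the rows and of the columns, and both assertions follow. ∎

**6. Functions of the type of a star.** Choose $\chi\in S_i$ and a row $a\ne i$ uniformly. Obtain $\chi'$ by replacing $\chi(a)$ with a uniform column. The *boundary* of a set $F\subset S_i$ is the number
$$\partial F=\Pr(\chi\in F,\ \chi'\notin F).$$
It vanishes only when $F$ is empty or equal to $S_i$.

THEOREM 7. *There is a sequence $\varepsilon_n\to0$ with the following property. If a function $u$ on $S_i$ depends only on the type and has average zero, then for every $F\subset S_i$*
$$\Bigl|\frac1N\sum_{\chi\in F}u(\chi)\Bigr|\le\varepsilon_n\,n\,\max|u|\cdot\partial F .$$

Proof. We use the standard interpolation by noise operators (see [7]). Let $A_a$ be averaging over the value $\chi(a)$, and put
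$$T_{a,\rho}=\prod_{b\ne i,a}\bigl((1-\rho)I+\rho A_b\bigr).$$
Differentiating the corresponding product over all $b\ne i$ gives
$$u=\sum_{a\ne i}\int_0^1(I-A_a)T_{a,\rho}u\,d\rho .$$
Fix $a$ and put $v=T_{a,\rho}u$. The pair $(\chi,\chi')$ is exchangeable, so the average of $\mathbf 1_F\cdot(I-A_a)v$ equals
$$\mathbb E\bigl[\mathbf 1_{\chi\in F,\ \chi'\notin F}\,(v(\chi)-v(\chi'))\bigr].$$

Fix the columns of the rows other than $i,a$. Let each of these rows independently be *redrawn* uniformly with probability $\rho$, and *retained* otherwise. Let $L_j$ be the distribution of the resulting type when $a$ is placed in column $j$.

By dominated convergence it suffices to prove the following. For fixed $0<\rho<1$, the total variation distances between the $L_j$ tend to zero, uniformly in the initial columns.

Let $\bar L$ be the average of the $L_j$. Let $d_j$ be the number of rows other than $i,a$ initially in column $j$. Fix a large number $d$.

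*Case 1: $d_j>d$.* The distribution of the type is determined by the numbers of retained rows in the columns, since all other rows are placed uniformly. In $L_j$ row $a$ counts as retained, and in $\bar L$ it counts as redrawn. By (B), the distance between $L_j$ and $\bar L$ is $O(d^{-1/2})$.

*Case 2: $j\neq j'$ and $d_j,d_{j'}\le d$.* We show that the distance between $L_j$ and $L_{j'}$ tends to zero.

Let $x,y$ be the final numbers of rows other than $i,a$ in columns $j,j'$. Their means are at most $d+1$. At an arbitrarily small loss of probability we may thus assume $x,y\le d'$, with $d'$ fixed. The two types differ only in that one contains $\{x+1,y\}$ where the other contains $\{x,y+1\}$. They coincide if $x=y$, so let $x\ne y$.

With probability $1-o(1)$ at least $\rho n/2$ rows are redrawn. Then at least $\rho n/2$ columns have no retained row. Group these columns into pairs, leaving out $j$, $j'$ and possibly one more. For any two prescribed loads not exceeding $d'+1$, the expected number of pairs receiving them is at least a positive constant times $n$. By (A), all these numbers are of order $n$ with probability $1-o(1)$.

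Call a pair *suitable* if its loads are $\{x+1,y\}$ or $\{x,y+1\}$. Condition on the retained rows, on the set of suitable pairs, and on the loads of all columns outside them. Let there be $h$ suitable pairs.

All suitable pairs have the same total load. By the multinomial formula they are independent, and each is of the first kind with a probability $\pi\in(0,1)$ depending only on $x,y$. The type is determined by the number of pairs of the first kind, with $(j,j')$ counted as one more pair. This number is $1+\mathrm{Bin}(h,\pi)$ for $L_j$ and $\mathrm{Bin}(h,\pi)$ for $L_{j'}$. Now (B) settles case 2.

At most $n/d$ columns have $d_j>d$. So if $d_j\le d$, the distance from $L_j$ to $\bar L$ is at most $1/d+o(1)$. Since $d$ is arbitrary, this and case 1 finish the proof. ∎

**7. Smallest universal lists.**

THEOREM 8. *There is an $n_0$ such that for $n\ge n_0$ and $2\le m<n$ every universal list has at least $n^{m-1}$ members. Equality holds only for $S_1,\dots,S_m$.*

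Proof. First let $m=n-1$, and let $F$ be universal. Put $F_i=F\cap S_i$ for $i\ge1$, and let $F_0$ be the rest of $F$. Write $\alpha_i=|F_i|/N$.

Let $k$ be the number of rows $i$ with $V_i\in F_i$, and put
$$\xi=\mathbb E_Q\max(k-1,0).$$
This number measures the overlap of the listed stars. If $k=0$, some member of $F_0$ is optimal. So theorem 6a gives
$$Q(k=0)=O(\alpha_0/n).\tag{3}$$

Fix $i\ge1$. There are $N(m-1)n\,\partial F_i$ pairs $\chi\in F_i$, $\chi'\in S_i\setminus F_i$ which differ in one row. On the event $\Omega(\chi,\chi')$ of theorem 5, either $k\ge2$, or the exchange of times produces a matrix with $k=0$.

The exchange preserves $P$. A matrix lies in at most $n$ of these events, since it determines $\chi$ and the late row. It lies in at most $n$ of their images, since it then determines $\chi'$ and the late row. Theorem 5 and the bounds on the density of $Q$ now give
$$\partial F_i=O\bigl(Q(V_i\in F_i,\ k\ge2)+Q(k=0)\bigr).$$
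Sum over $i$. Using (3), and $k\le2(k-1)$ for $k\ge2$, we obtain
$$\sum_{i\ge1}\partial F_i=O(\xi+\alpha_0).\tag{4}$$

By theorems 6b and 7,
$$1+\xi-Q(k=0)=\mathbb E_Qk\le\sum_{i\ge1}\alpha_i+O(\varepsilon_n)\sum_{i\ge1}\partial F_i .$$
Add $\alpha_0$ and use (3) and (4). For large $n$ we get
$$\frac{|F|}N\ge1+\frac{\xi+\alpha_0}2 .$$
So $|F|\ge N$. If equality holds, then $\xi=\alpha_0=0$. By (4) each $F_i$ is then empty or equal to $S_i$, and hence $F=S_i$ for one $i$.

Now let $m<n-1$. Repeated use of theorem 1 turns $F$ into a universal list of $n^{n-1-m}|F|$ bases for $(n-1)\times n$ matrices. Hence $|F|\ge n^{m-1}$. In the case of equality the new list consists of all stars with some centre $i$. The added rows are leaves, so $i\le m$ and $F=S_i$. ∎

**8. Square matrices.** For $m=n$ the bases containing a given column also form a universal list of size $N$. We call them *column stars*. Since they cannot all be improbable, theorem 6a has no analogue here, and we obtain only an asymptotic result.

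THEOREM 9. $\bigl(1-O(\sqrt{\log n/n})\bigr)n^{n-1}\le U(n,n)\le n^{n-1}$.

Proof. Take all rows ordinary. Write the probability that $B$ is optimal as $(f(B)+f'(B))/N$, according as its peeling first deletes a row or a column. Then
$$f(B)=\frac1n\sum_a n^{n-2}\,P(B-a\text{ is optimal}),$$
where $a$ runs over the leaf rows and the probabilities refer to $(n-1)\times n$ matrices.

By theorem 4a and corollary 1, there is a constant $K'$ with the following properties. Always $f\le K'$. If $B$ is not a star, then $f(B)\le K'/n$. Changing a star in one row changes $f$ by at most $K'/n$.

The average of $f$ on $S_i$ is at most 1. Put $\delta=K'\sqrt{\log n/n}$. By (A), at most $N/n^2$ members of $S_i$ have $f>1+\delta$. The same statements hold for $f'$ and column stars.

Set aside these exceptional bases, together with the $n^2$ bases which are stars of both kinds. The probability that one of them is optimal is at most
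$$(2N/n+n^2)\cdot2K'/N=O(1/n).$$
For large $n$, every other basis has $f+f'\le1+\delta+K'/n$. So a universal list $F$ satisfies
$$1\le O(1/n)+|F|\,(1+\delta+K'/n)/N .$$
The upper bound is given by $S_1$. ∎

EXAMPLE. We show that $U(3,3)=9$. Of the 81 bases, 9 are stars of both kinds, 36 are stars of just one kind, and 36 are paths. A generic matrix has six optimal bases ([4], corollary 7).

Let $\Pi$ be a permutation matrix. By (1) and its transpose, a small generic perturbation of $-\Pi$ has six optimal stars of just one kind, all containing the cells of $\Pi$. A tree contains at most one permutation. So a universal list needs six stars of just one kind.

For a small generic perturbation of $+\Pi$, the optimal stars and column stars coincide in pairs. The other three optimal bases are therefore paths. After a random renumbering of rows and columns, a star of both kinds is optimal with probability $1/3$, and a path with probability $1/12$. So three more bases are needed.

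**9. Universal lists and feasible bases.** For any supplies and demands, the feasible bases form a universal list ([4], section 11). The list $S_i$ arises when all supplies but the $i$-th are very small. Within its range, theorem 8 therefore contains the bound of [5] and shows that it holds without any assumption of feasibility.

The bound on feasible bases quoted at the end of section 10 of [4] has $\min(m,n)$ and $\max(m,n)$ interchanged. For $m=2$ and $n=3$ there may be only three feasible bases.

Geometrically, the optimal bases of a generic matrix are the maximal simplices of a regular triangulation of $\Delta_{m-1}\times\Delta_{n-1}$ (see [3]). Thus $U(m,n)$ is the least size of a set of simplices which has a member in every regular triangulation. Sets having exactly one member in every triangulation are the virtual chambers of [2].

Dually, $U(m,n)$ is the least number of cones of optimality which cover the space of cost matrices. Such a number cannot in general be read off from triangulations, since even dissections may use fewer simplices [1].

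The proofs of theorems 8 and 9 use only ordered matrices. Both lower bounds therefore hold already for lists required to meet only the pulling triangulations. We expect that $U(m,n)=n^{m-1}$ for all $m\le n$.
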